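# Companion eigenvalues in the right large deviations of sums and products of invariant random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the outliers of a sum of $m\ge2$ independent invariant random matrices whose top eigenvalue is conditioned to exceed a value $x$ between the edge and the sum of the walls. Each matrix is either a randomly rotated fixed matrix without outliers, or an off-critical Coulomb gas with a wall whose Stieltjes transform has an increasing second branch. In a single such gas the pulled eigenvalue leaves alone. We prove that in a sum it can drag other eigenvalues, which we call *companions*, into the interior gaps of the spectrum. They sit at the points $z$ where the Stieltjes transform of the sum equals the optimal inverse temperature $\theta^*(x)$ of the tilting method. Their multiplicity is $k-1$, where $k$ is the number of subordination functions that send $z$ into an interior gap. There is no other outlier, except with exponentially small conditional probability. The same rule holds for the product of two such matrices with positive spectra bounded away from zero. When companions occur, no off-critical Coulomb gas reproduces the conditioned spectrum, whatever its potential.

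**Contents.** 1 Introduction. 2 Reminder on one random matrix. 3 The tilting method and the counting of eigenvalues. 4 Companions for the sum. 5 Companions for the product. 6 Conclusion. A Properties of the transforms. B The pulled and the tilted ensembles. C Rigidity of the inertia.

## 1 Introduction

The largest eigenvalue of a random matrix governs the stability of large random systems and the detection of weak signals, and its rare fluctuations have been studied at length, see Ref. [1] for a review. For an invariant ensemble they have a simple picture. The eigenvalues form a Coulomb gas, and to place the top one at a point $x$ beyond the edge, one pulls a single charge while the others stay in the bulk.

No such gas is available for sums and products, whose large deviations were obtained by other means:

1. In Ref. [2], Guionnet and Maïda found the rate function for the sum of two randomly rotated fixed matrices, by tilting the law with a spherical integral.
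2. In Ref. [3], building on Ref. [4], Mergny and Potters extended the computation to invariant ensembles with a *wall*, to products and to rectangular matrices. They also defined an *effective potential*, that of the Coulomb gas with the same density and the same rate function.
3. More recently, Austin [5] proved a large deviation principle for tuples of Haar unitaries. Guionnet, Husson and Reker [6] proved one for polynomials in Gaussian matrices, whose limiting spectrum is connected.

These works give the probability of the rare event. To our knowledge, the picture itself has not been questioned: *when the top eigenvalue of a sum is pulled out, does it leave alone?*

The toy model of Ref. [3] gives a reason for doubt. Take two rank-one matrices with non-zero eigenvalues $w_A$ and $w_B$. If the top eigenvalue of their sum is $x$, the trace forces a second one to be at $w_A+w_B-x$. This is the point where the Stieltjes transform $1/z$ equals the optimal inverse temperature $1/(w_A+w_B-x)$. At full rank the trace is shared among $N$ eigenvalues, and one might expect the effect to disappear.

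In this paper we show that it survives in the interior gaps. We consider a sum $\mathbf C$ of $m\geq 2$ independent matrices from the class of Sec. 2.2, namely fixed matrices without outliers and Coulomb gases satisfying (W1) and (W2). We take $x$ strictly between the edge and the sum of the walls. Conditionally on $\lambda_1(\mathbf C)\ge x$, the outliers are one eigenvalue at $x$ and exactly $k-1$ eigenvalues at each solution, in a gap, of
$$g_C(z)=\theta^*(x).\tag{1}$$
Here $k$ counts the summands whose subordination function sends $z$ into one of their own interior gaps (Theorem 1).

Companions therefore need at least two summands with disconnected support. Their number can be arbitrarily large, and as $x$ grows they cross their gap from one side to the other (Proposition 8). Theorem 2 gives the same rule for the product of two matrices of the class with positive spectra bounded away from zero.

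The mechanism can be described informally. The tilt singles out one direction, and deleting it gives each summand an outlier wherever its Stieltjes transform equals $\theta^*$ in an interior gap. By the theory of spiked sums of Ref. [7], these produce $k$ outliers at the *same* point $z$. By interlacing, restoring one direction can remove only one of them. In Ref. [7] the spikes are part of the model. Here the summands have no outliers in their interior gaps, even after conditioning.

The proof counts eigenvalues through the inertia of a block matrix. It borrows the tilt from Refs. [2, 3], centered resolvents and a free-product estimate from Lehner [8, 9], and a coupling with Gaussian matrices from Collins and Male [10]. The small matrix $\Gamma$ of Sec. 3.3 reflects the conditional freeness studied in Ref. [11].

The paper is organized as follows. Sec. 2 defines the ensembles and recalls the case of one matrix. Sec. 3 sets up the tilt and a general counting formula, which is applied to sums in Sec. 4 and to products in Sec. 5. The lemmas on transforms, on one-matrix ensembles and on block matrices are proved in Apps. A, B and C.

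## 2 Reminder on one random matrix

### 2.1 Notation

Matrices are $N\times N$, real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$). A *rotation* is a conjugation by an orthogonal or unitary matrix, respectively. We write $\lambda_1(\mathbf M)$ for the top eigenvalue, $\mu_{\mathbf M}$ for the empirical spectral measure, $n_{\mathbf M}(y)$ for the number of eigenvalues larger than $y$, and $n_-(\mathbf M)$ for the number of negative eigenvalues. The indicator of a condition is $\mathbb I(\cdot)$.

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$. A random quantity *converges w.o.p.* if it lies w.o.p. in each neighborhood of its limit.

Let $\mu_A$ be a compactly supported probability measure, not a point mass, with extreme edges $\mathrm a_\pm$. A *gap* is a component of $\mathbb R\setminus\operatorname{supp}\mu_A$, and it is *interior* if it is bounded. On the gaps we set
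$$g_A(\omega)=\int\frac{\mu_A(d\lambda)}{\omega-\lambda},\qquad \alpha_A(\omega)=\frac{g_A(\omega)^2}{|g_A'(\omega)|}<1.\tag{2}$$

### 2.2 Fixed matrices and invariant ensembles with a wall

Let $\mathbf A=\mathbf U\mathbf D\mathbf U^*$, where $\mathbf U$ is Haar distributed and independent of the diagonal matrix $\mathbf D$. We call $\mathbf A$ *admissible* in either of the following cases.

**(F) Fixed matrix.** $\mathbf D$ is deterministic, $\mu_{\mathbf D}\to\mu_A$ with $\mu_A$ as above, and the largest distance from an eigenvalue to $\operatorname{supp}\mu_A$ tends to zero. We set $w_A=\mathrm a_+$.

**(W) Coulomb gas with a wall.** The eigenvalues lie in a compact interval $[w_-,w_A]$ and have density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,\exp\Big[-\frac{\beta N}2\sum_iV_N(\lambda_i)\Big],\tag{3}$$
where the $V_N$ are continuous and converge uniformly to $V$. Then $\mu_{\mathbf A}$ concentrates at speed $N^2$ around the equilibrium measure $\mu_A$ [12, Sec. 2.6]. We make two assumptions.

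- **(W1)** The gas is *off-critical*: for a suitable constant, the function
$$\Psi_A(y)=\tfrac12V(y)-\int\log|y-\lambda|\,\mu_A(d\lambda)-\text{const}\tag{4}$$
is continuous, zero on $\operatorname{supp}\mu_A$ and positive elsewhere.
- **(W2)** If $w_A>\mathrm a_+$, then $g_A(\mathrm a_+)<\infty$ and $V$ is $C^1$ on $[\mathrm a_+,w_A]$. On this interval the *second branch* $\bar g_A=V'-g_A$ increases strictly from the value $g_A(\mathrm a_+)$.

When $w_A=\mathrm a_+$ we put $\bar g_A(w_A)=g_A(\mathrm a_+)\in(0,\infty]$. Assumption (W2) is the one used in Ref. [3]. The support need not be connected.

### 2.3 The pulled Coulomb gas

The following lemma is classical in substance, see Ref. [13]. A short proof is in App. B.1.

**Lemma 1.** *For a gas (3) satisfying (W1), $\lambda_1$ obeys a large deviation principle with speed $\beta N$ and rate $\Psi_A$ on $[\mathrm a_+,w_A]$. For closed sets $E,E'\subset[w_-,w_A]$,*
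$$\limsup_N\frac1{\beta N}\log\mathbb P\big[\lambda_i\in E,\ \lambda_j\in E'\text{ for some }i\ne j\big]\le-\inf_E\Psi_A-\inf_{E'}\Psi_A.\tag{5}$$

In particular, conditionally on $\lambda_1\ge x$ with $\mathrm a_+<x<w_A$, all the other eigenvalues lie w.o.p. in any given neighborhood of the support. The pulled eigenvalue leaves alone, however many gaps there are.

## 3 The tilting method and the counting of eigenvalues

### 3.1 The tilted ensemble

For $\theta>0$, let $\mathcal Z_{\mathbf M}(\theta)$ be the average of $\exp(\beta N\theta\,v^*\mathbf Mv/2)$ over unit vectors $v$. We use the following result [14, Theorem 1.6]. If $\|\mathbf M\|$ is bounded, $\mu_{\mathbf M}\to\mu$ and $\lambda_1(\mathbf M)\to\rho$, then
$$\frac2{\beta N}\log\mathcal Z_{\mathbf M}(\theta)\to J_\mu(\rho,\theta):=\min_{y\ge\rho}\Big[\theta y-\int\log(y-\lambda)\,\mu(d\lambda)\Big]-1-\log\theta.\tag{6}$$
Since this holds along every sequence, the error is uniformly small when $N$ is large and $(\mu_{\mathbf M},\lambda_1)$ is close to $(\mu,\rho)$. The function $J_\mu$ is continuous, and $\partial_\rho J_\mu=(\theta-g_\mu(\rho))_+$.

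For an admissible $\mathbf A$, let $\mathbb P_\theta$ be its law reweighted by $\exp(\beta N\theta A_{11}/2)$. This law is invariant under the rotations that fix the first basis vector $e_1$. Define the continuous function
$$\bar\omega_A(\theta)=\begin{cases}g_A^{\langle-1\rangle}(\theta)\in(\mathrm a_+,\infty)&\text{for }\theta<g_A(\mathrm a_+),\\ \bar g_A^{\langle-1\rangle}(\theta)&\text{for }g_A(\mathrm a_+)\le\theta\le\bar g_A(w_A),\\ w_A&\text{for }\theta\ge\bar g_A(w_A).\end{cases}\tag{7}$$
We call the first line the *first branch*. In all cases $g_A(\bar\omega_A)\le\theta$.

**Lemma 2.** *Under $\mathbb P_\theta$, the following convergences hold w.o.p.*

*(a) $\mu_{\mathbf A}\to\mu_A$. The top eigenvalue tends to $\mathrm a_+$ on the first branch and to $\bar\omega_A(\theta)$ otherwise. The largest distance from the other eigenvalues to $\operatorname{supp}\mu_A$ tends to zero.*

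*(b) For real $\omega\notin\operatorname{supp}\mu_A\cup\{\bar\omega_A\}$,*
$$\big[(\omega-\mathbf A)^{-1}\big]_{11}\to\frac{\theta-g_A(\omega)}{\theta\,(\omega-\bar\omega_A)}.\tag{8}$$

*Moreover, $\frac2{\beta N}\log\mathbb E\,\mathcal Z_{\mathbf A}(\theta)\to\int_0^\theta(\bar\omega_A(u)-1/u)\,du$.*

The last limit is the annealed free energy of Refs. [3, 4]. The proof is in App. B.2. For $\omega$ as in (b), part (a) gives w.o.p.
$$n_{\mathbf A}(\omega)-\mathbb I(\omega<\bar\omega_A)=\begin{cases}N-1&\text{for }\omega<\mathrm a_-,\\-\mathbb I(g_A(\omega)>\theta)&\text{for }\omega>\mathrm a_+.\end{cases}\tag{9}$$
At two given points of the same interior gap, the left-hand side takes w.o.p. the same value.

### 3.2 An inertia identity

Let $m\ge2$, let $\mathbf 1=(1,\dots,1)^{\mathsf T}\in\mathbb R^m$, and let $g\ne0$ be real. For invertible self-adjoint matrices $\mathbf R_1,\dots,\mathbf R_m$, put
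$$\mathbf S=\sum_j\mathbf R_j^{-1}-\frac{m-1}g,\qquad \mathbf H=\operatorname{Diag}(\mathbf R_j)-\frac g{m-1}\mathbf 1\mathbf 1^{\mathsf T}\otimes\mathbf I_N.\tag{10}$$
Then $-\mathbf S$ and $\mathbf H$ are the two Schur complements of
$$\begin{pmatrix}\operatorname{Diag}(\mathbf R_j)&\mathbf 1\otimes\mathbf I_N\\ \mathbf 1^{\mathsf T}\otimes\mathbf I_N&\frac{m-1}g\mathbf I_N\end{pmatrix}.$$
Computing its inertia in both ways shows that $\mathbf S$ is invertible if and only if $\mathbf H$ is. In that case
$$n_-(\mathbf S)=\sum_jn_-(\mathbf R_j)-n_-(\mathbf H)+N\,\mathbb I(g>0).\tag{11}$$

When every $\mathbf R_j$ equals $g$, we have $\mathbf H=gK\otimes\mathbf I_N$, where
$$K=I_m-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{m-1}$$
has one negative and $m-1$ positive eigenvalues. The next lemma, proved in App. C, says that independent fluctuations of small enough variance do not change this inertia. It makes no assumption on outliers.

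**Lemma 3.** *Let $\mathbf Y_1,\dots,\mathbf Y_m$ be independent, self-adjoint, rotationally invariant and uniformly bounded in norm. Suppose that each $\mu_{\mathbf Y_j}$ converges w.o.p. to a centered law of variance $\sigma_j^2$, and that $\sum_j\sigma_j^2/(1+\sigma_j^2)<1$. Then w.o.p. $K\otimes\mathbf I_N+\operatorname{Diag}(\mathbf Y_j)$ has exactly $N$ negative and $(m-1)N$ positive eigenvalues.*

### 3.3 General expression for the counting function

**Proposition 4.** *Let $\mathbf B_1,\dots,\mathbf B_m$ be independent self-adjoint matrices, uniformly bounded in norm, each invariant under the rotations that fix $e_1$. Let $\omega_1,\dots,\omega_m$ be real and $\delta>0$. Suppose that w.o.p. $\mu_{\mathbf B_j}\to\mu_j$, the spectrum of $\mathbf B_j$ is at distance at least $\delta$ from $\omega_j$, and $[(\omega_j-\mathbf B_j)^{-1}]_{11}\to\gamma_j$. Suppose also that*
$$g_j(\omega_j)=g\ne0\ \text{ for all }j,\qquad\sum_j\big(1-\alpha_j(\omega_j)\big)<1,\tag{12}$$
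*and that $\Gamma=\operatorname{Diag}(\gamma_j)-\frac g{m-1}\mathbf 1\mathbf 1^{\mathsf T}$ is invertible. Put $z=\sum_j\omega_j-(m-1)/g$. Then w.o.p. $z$ is not an eigenvalue of $\mathbf B=\sum_j\mathbf B_j$, and*
$$n_{\mathbf B}(z)=\sum_jn_{\mathbf B_j}(\omega_j)-(m-1)N\,\mathbb I(g<0)+n_-(gK)-n_-(\Gamma).\tag{13}$$

*Proof.* Let $\mathbf R_j=f_j(\mathbf B_j)$, where $f_j$ is bounded, continuous, and equal to $1/(\omega_j-\lambda)$ for $|\lambda-\omega_j|\ge\delta$. Then w.o.p. $\mathbf R_j$ is the resolvent, and $\mathbf S=z-\mathbf B$ in Eq. (10).

Split off the first coordinate. For every $\kappa>0$,
$$\begin{pmatrix}r_j-\kappa&0\\0&\mathbf R_j'-b_jb_j^*/\kappa\end{pmatrix}\le\mathbf R_j=\begin{pmatrix}r_j&b_j^*\\b_j&\mathbf R_j'\end{pmatrix}\le\begin{pmatrix}r_j+\kappa&0\\0&\mathbf R_j'+b_jb_j^*/\kappa\end{pmatrix}.$$
Fix $\kappa$ so small that $\Gamma\pm2\kappa$ have the inertia of $\Gamma$. Since $r_j\to\gamma_j$, we have w.o.p.
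$$(\Gamma-2\kappa)\oplus\mathbf H^-\le\mathbf H\le(\Gamma+2\kappa)\oplus\mathbf H^+,$$
where
$$\mathbf H^\pm=g\big[K\otimes\mathbf I_{N-1}+\operatorname{Diag}(\mathbf Y_j^\pm)\big],\qquad\mathbf Y_j^\pm=\frac{\mathbf R_j'\pm b_jb_j^*/\kappa}g-1.$$

For each sign, the $\mathbf Y_j^\pm$ are independent, bounded, and rotationally invariant in dimension $N-1$. By interlacing, they have the same limiting spectral measure as $\mathbf R_j/g-1$. This measure is centered with variance $\sigma_j^2=1/\alpha_j-1$, so that $\sigma_j^2/(1+\sigma_j^2)=1-\alpha_j$. Thus Lemma 3 applies.

The two bounds on $\mathbf H$ are therefore w.o.p. invertible with the same inertia. Hence $\mathbf H$ is invertible, and
$$n_-(\mathbf H)=(N-1)\,n_-(gK)+n_-(\Gamma).$$
Insert this in Eq. (11) and use $n_-(gK)=\mathbb I(g>0)+(m-1)\mathbb I(g<0)$. ∎

## 4 Companions for the sum

In this section $\mathbf C=\mathbf A_1+\dots+\mathbf A_m$, where $m\ge2$ and the $\mathbf A_j$ are independent and admissible. The index $j$ refers to $\mathbf A_j$, and $w_C=\sum_jw_j$.

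### 4.1 Free convolution and the index of a gap

The measure $\mu_{\mathbf C}$ converges to $\mu_C=\mu_1\boxplus\dots\boxplus\mu_m$, whose right edge we denote by $\mathrm c_+$. It leaves a given neighborhood of $\mu_C$ with probability smaller than any exponential in $N$. This follows from asymptotic freeness and concentration of measure [12, Secs. 4.4 and 5.4], as in [2, Lemma 8].

By the subordination theorem [15, 16], there are analytic self-maps $\omega_j$ of the upper half-plane, with $\omega_j(z)\sim z$ at infinity, such that
$$g_j(\omega_j(z))=g_C(z),\qquad\sum_j\omega_j(z)=z+\frac{m-1}{g_C(z)}.\tag{14}$$
We need their standard behavior on the real axis, which is derived in App. A.1.

**Lemma 5.** *On each gap of $\mu_C$, the function $\omega_j$ is meromorphic, real, and strictly increasing between its poles, and it avoids $\operatorname{supp}\mu_j$. Where $g_C\neq0$, all the $\omega_j$ are finite and satisfy Eq. (12). At a zero of $g_C$, exactly $m-1$ of them have a pole.*

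*Conversely, for $m=2$, suppose that real numbers $\omega_1,\omega_2$ outside the respective supports satisfy Eq. (12). Then $z=\omega_1+\omega_2-1/g$ lies in a gap of $\mu_C$, and $\omega_j=\omega_j(z)$.*

For $z$ in a gap of $\mu_C$, we define the **index**
$$k(z)=\#\{j:\ \omega_j(z)\text{ lies in an interior gap of }\mu_j\}.$$
It is constant on each gap, and $g_C$ cannot vanish on a gap of index at least $2$.

Without any tilt, concentration on the sphere gives $\gamma_j=g_C(z)$ in Proposition 4, so that $\Gamma=gK$. For $z$ in a gap with $g_C(z)\ne0$, we obtain w.o.p.
$$n_{\mathbf C}(z)=\sum_jn_{\mathbf A_j}(\omega_j(z))-(m-1)N\,\mathbb I(g_C(z)<0).\tag{15}$$
This is an exact separation formula of the kind introduced in Ref. [17]. By Lemmas 1 and 5, its right-hand side takes w.o.p. the same value at two such points of one gap. A compact interval inside a gap is therefore w.o.p. free of eigenvalues.

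### 4.2 Optimal inverse temperature

Put
$$\mathcal X(\theta)=\sum_j\bar\omega_j(\theta)-\frac{m-1}\theta.\tag{16}$$

**Lemma 6.** *On $(0,g_C(\mathrm c_+))$, the function $\mathcal X$ is the inverse of $g_C$ restricted to $(\mathrm c_+,\infty)$. It is an increasing bijection from $(g_C(\mathrm c_+),\infty)$ onto $(\mathrm c_+,w_C)$. These last two intervals are both empty if $g_C(\mathrm c_+)=\infty$.*

The proof is in App. A.2. For $\mathrm c_+<x<w_C$, the equation $\mathcal X(\theta)=x$ thus has two solutions. The smaller is $g_C(x)$, and we call the larger $\theta^*(x)$. For $m=2$ this is the optimal inverse temperature of Ref. [3], in all three of its regimes.

### 4.3 Counting function of the tilted sum

Fix $x\in(\mathrm c_+,w_C)$ and $\theta=\theta^*(x)$. Reweighting by $\exp(\beta N\theta C_{11}/2)$ leaves the summands independent and tilts each as in Sec. 3.1. We denote the resulting law again by $\mathbb P_\theta$.

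A point $z$ in a gap of $\mu_C$ is called *regular* if $z\ne x$, if $g:=g_C(z)\notin\{0,\theta\}$, and if $\omega_j:=\omega_j(z)\ne\bar\omega_j$ for all $j$. A compact interval in a gap contains only finitely many points that are not regular.

At a regular point, Lemma 2 provides the limits
$$\gamma_j=\frac{\theta-g}{\theta(\omega_j-\bar\omega_j)}\neq0.$$
Subtracting Eq. (16) from Eq. (14) gives
$$\sum_j\frac1{\gamma_j}-\frac{m-1}g=\frac\theta{\theta-g}\Big[z-x+(m-1)\Big(\frac1g-\frac1\theta\Big)\Big]-\frac{m-1}g=\frac{\theta(z-x)}{\theta-g}\neq 0.$$
By Sec. 3.2 with $N=1$, the matrix $\Gamma$ is invertible and
$$n_-(gK)-n_-(\Gamma)=(m-1)\,\mathbb I(g<0)+\mathbb I\Big(\frac{z-x}{\theta-g}<0\Big)-\sum_j\mathbb I(\gamma_j<0).$$
There are two cases.

1. For $g<\theta$, the right-hand side is $(m-1)\mathbb I(g<0)+\mathbb I(z<x)-\sum_j\mathbb I(\omega_j<\bar\omega_j)$.
2. For $g>\theta$, we have $\omega_j<\bar\omega_j$ for all $j$, because $g_j<\theta$ on $(\bar\omega_j,\infty)$. In the same way $z<x$. The right-hand side is then zero.

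In both cases, Proposition 4 gives w.o.p. under $\mathbb P_\theta$
$$n_{\mathbf C}(z)=\sum_j\Big[n_{\mathbf A_j}(\omega_j)-\mathbb I(\omega_j<\bar\omega_j)\Big]+\mathbb I(z<x)+(m-1)\Big[\mathbb I(g>\theta)-(N-1)\,\mathbb I(g<0)\Big].\tag{17}$$

For $z>\mathrm c_+$ we have $0<g<\theta$, and each $\omega_j$ lies to the right of $\operatorname{supp}\mu_j$. By Eq. (9) all the brackets vanish, and $n_{\mathbf C}(z)=\mathbb I(z<x)$. Thus $\lambda_1(\mathbf C)\to x$ w.o.p. under $\mathbb P_\theta$.

### 4.4 From the tilted law to the conditioned law

**Proposition 7.** *Let $\mathrm c_+<x<w_C$. Suppose that a sequence of events is invariant under simultaneous rotation of the $\mathbf A_j$ and holds w.o.p. under $\mathbb P_{\theta^*(x)}$. Then it holds w.o.p. under $\mathbb P[\,\cdot\mid\lambda_1(\mathbf C)\ge x]$.*

*Proof.* Write $\theta=\theta^*(x)$. For an invariant event $\mathcal B$, averaging over the direction $e_1$ gives
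$$\mathbb P_\theta[\mathcal B]=\frac{\mathbb E[\mathbb I_{\mathcal B}\,\mathcal Z_{\mathbf C}(\theta)]}{\mathbb E\,\mathcal Z_{\mathbf C}(\theta)}.$$
The denominator factorizes over $j$, so Lemma 2 gives its exponential order. Define the continuous function
$$\Psi_C(x)=\frac12\Big[J_{\mu_C}(x,\theta^*(x))-\int_0^{\theta^*(x)}\Big(\mathcal X(u)-\frac1u\Big)du\Big].$$
We apply Eq. (6) on the event that $\mu_{\mathbf C}$ is close to $\mu_C$, and use that $J$ is non-decreasing in $\rho$. For all $\varepsilon,L>0$ and large $N$, this gives
$$\mathbb P[\mathcal B,\ \lambda_1\ge x]\le e^{-\beta N(\Psi_C(x)-\varepsilon)}\,\mathbb P_\theta[\mathcal B]+e^{-LN}.\tag{18}$$

Now take $x'\in(x,w_C)$. Under $\mathbb P_{\theta^*(x')}$ we have $\lambda_1\to x'$ by Sec. 4.3. We also have $\mu_{\mathbf C}\to\mu_C$, because the tilt changes probabilities by a factor at most $e^{O(N)}$. Eq. (6) then gives
$$\mathbb P[\lambda_1\ge x]\ge e^{-\beta N\Psi_C(x')+o(N)}.$$
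Let $x'\downarrow x$. Dividing Eq. (18) by this bound, with $\varepsilon$ small and $L$ large, proves the claim. ∎

The proof also shows that $\mathbb P[\lambda_1\ge x]=e^{-\beta N\Psi_C(x)+o(N)}$. Differentiating Eq. (6) in $\theta$ gives
$$\Psi_C(x)=\frac12\int_{g_C(x)}^{\theta^*(x)}(x-\mathcal X(u))\,du=\frac12\int_{\mathrm c_+}^x\big(\theta^*(y)-g_C(y)\big)\,dy,\tag{19}$$
which is the rate function of Refs. [2, 3].

### 4.5 Expression for the conditioned spectrum

A **companion of $x$** is a point $z\notin\operatorname{supp}\mu_C$ with $g_C(z)=\theta^*(x)$ and $k(z)\ge2$. Each gap contains at most one.

**Theorem 1.** *Let $\mathbf C$ be a sum of $m\ge2$ independent admissible matrices, with $\beta=1$ or $2$, and let $\mathrm c_+<x<w_C$. Let $I$ be a compact interval disjoint from $\operatorname{supp}\mu_C$, whose endpoints are neither $x$ nor companions of $x$. Conditionally on $\lambda_1(\mathbf C)\ge x$, w.o.p.*
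$$\#\{\text{eigenvalues of }\mathbf C\text{ in }I\}=\mathbb I(x\in I)+\sum_{\text{companions }z\in I}\big(k(z)-1\big).\tag{20}$$
*Under the same conditioning, Eq. (17) holds w.o.p. at every regular point.*

*Proof.* By Proposition 7 it is enough to work under $\mathbb P_\theta$, where Eq. (17) is proved. Comparing $I$ with a slightly larger and a slightly smaller interval, we may assume that its endpoints are regular. We follow the right-hand side of Eq. (17) as $z$ increases through $I$, using Eq. (9). Its terms can change at only three kinds of points.

1. At $z=x$, the count drops by one.
2. At a zero of $g_C$, exactly $m-1$ of the $\omega_j$ pass from $+\infty$ to $-\infty$, and their brackets go from $0$ to $N-1$. The last term drops by $(m-1)(N-1)$, so the count is unchanged.
3. Where $g_C$ decreases through $\theta$, the last term drops by $m-1$. As $\theta>0$, the $m-k$ points $\omega_j$ that are not in interior gaps lie to the right of their supports. Their brackets go from $-1$ to $0$. The count therefore drops by $k-1$.

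In the third case $k\ge1$. Otherwise $\omega_j=\bar\omega_j$ for all $j$, which gives $z=x$ and contradicts $g_C(x)<\theta$. ∎

The next proposition says when companions occur.

**Proposition 8.** *In the setting of Theorem 1:*

*(a) If at most one of the $\mu_j$ has a disconnected support, there is no companion for any $x$.*

*(b) Let $E$ be a gap of index at least $2$ on which $g_C>0$. Every $z\in E$ is a companion of exactly one $x\in(\mathrm c_+,w_C)$, namely $x=\mathcal X(g_C(z))$. This map is strictly decreasing.*

*(c) Let $\mathbf A$ be admissible, and suppose that $g_A$ takes the same value $\theta>0$ in $r\geq1$ interior gaps. Then there are a matrix $\mathbf B$ of type (F) and a level $x$ for which $\mathbf A+\mathbf B$ has at least $r$ distinct companions.*

*Proof.* (a) In this case $k\le1$ everywhere.

(b) Suppose that $g_C(z)=g_C(y)$ for some $z\in E$ and $y>\mathrm c_+$. For at least two indices $j$, the points $\omega=\omega_j(z)$ and $\omega'=\omega_j(y)$ are distinct, with $g_j(\omega)=g_j(\omega')$. The functions $(\omega-\lambda)^{-1}$ and $(\omega'-\lambda)^{-1}$ are then orthogonal in $L^2(\mu_j)$. Bessel's inequality for the constant function gives $\alpha_j(\omega)+\alpha_j(\omega')\le1$.

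The two sums in Eq. (12), taken at $z$ and at $y$, therefore add up to at least $2$, which is impossible. Hence the open interval $g_C(E)$ lies in $(g_C(\mathrm c_+),\infty)$, and Lemma 6 concludes.

(c) Take $\mu_B=(1-p)\delta_0+p\,\delta_{2/\theta}$. As $p\to0$, the solution of $g_B=\theta$ in $(0,2/\theta)$ tends to $1/\theta$, and $\alpha_B\to1$ at this solution. For small $p$, it satisfies Eq. (12) together with each of the $r$ solutions of $g_A=\theta$. Lemma 5 gives $r$ distinct points of index $2$ at which $g_C=\theta$, and (b) applies. ∎

For instance, a measure $\mu_A$ consisting of $r+1$ atoms satisfies the hypothesis of (c) for every $\theta>0$.

*Remark (Effective potential):* Take $z$ and $x$ as in (b), and a small interval around $z$. By Eq. (15), it is exponentially unlikely to contain an eigenvalue. Given $\lambda_1\ge x$, it is exponentially unlikely to be empty. By Lemma 1, no Coulomb gas satisfying (W1) behaves in this way. The effective potential of Ref. [3] reproduces the density and the rate function of the top eigenvalue, but not the conditioned spectrum. In case (a), which includes the single-band examples of Ref. [3], the picture of one pulled eigenvalue is correct.

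*Remark (The second branch is observable):* In the first regime of Ref. [3], $\theta^*(x)$ is the second branch $\bar g_C(x)$, obtained by analytic continuation. By Eq. (1), it equals the true Stieltjes transform at the companion. In every regime, Eq. (19) gives $\Psi_C'(x)=\frac12\big(g_C(z)-g_C(x)\big)$ whenever $x$ has a companion $z$.

*Remark (Transfer between bands):* As $x$ grows, the companions leave the band above $E$ and cross the whole gap. If $g_C$ is bounded on $E$, they reach the band below at some $x<w_C$, and the effect persists afterwards. Indeed, for fixed matrices, Eqs. (15) and (17) show that whenever $\theta^*(x)>g_C(z)$, the conditioning leaves exactly $k-1$ fewer eigenvalues above $z\in E$. Raising the top eigenvalue moves others *down*.

*Remark (Continuous densities):* The inequality in Eq. (12) is strict, so the atoms in the proof of (c) can be spread into narrow bands with a continuous density. Such a measure $\mu$ is also the limit of a gas of type (W). It suffices to take $V(y)=2\int\log|y-\lambda|\,\mu(d\lambda)+\operatorname{dist}(y,\operatorname{supp}\mu)$ on the convex hull of the support.

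*Remark (Wall at infinity):* Theorem 1 extends to potentials on the whole line that satisfy (W1) and (W2) on every large interval $[-L,L]$, provided that $\mathbb P[\|\mathbf A_j\|>L]\le e^{-c(L)N}$ with $c(L)\to\infty$. The Gaussian ensembles are an example. To see this, condition on $\|\mathbf A_j\|\le L$. By Eq. (16), $\bar\omega_j(\theta^*(x))$ is bounded uniformly in $L$. So $\theta^*(x)$ and $\Psi_C(x)$ do not depend on $L$ once it is large, and the event $\|\mathbf A_j\|>L$ is then negligible.

*Example (Sum of random projections):* Let the $\mathbf A_j$ be projections on independent uniformly distributed subspaces of dimension $\lfloor pN\rfloor$, with $0<p<1/m$. Then $\mu_C$ consists of an atom at $0$ and a band with edges $\mathrm c_\pm=(\sqrt{1-p}\pm\sqrt{(m-1)p})^2$. The gap $(0,\mathrm c_-)$ has index $m$, and $g_C>0$ on it.

With $u=1/\theta$, the two solutions of $g_j(\omega)=\theta$ are $\frac12\big(1+u\pm\sqrt{(1-u)^2+4pu}\big)$. The pulled eigenvalue (upper sign) and its companion (lower sign) are therefore
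$$x,\,z=\frac12\Big[m-(m-2)u\pm m\sqrt{(1-u)^2+4pu}\Big].\tag{21}$$
The companion reaches $\mathrm c_-$ where $dz/du=0$, which corresponds to
$$x_0=\mathrm c_++(m-2)^2\sqrt{\frac{p(1-p)}{m-1}}.$$
For $\mathrm c_+<x<x_0$ the top eigenvalue leaves alone. For $x_0<x<m$, exactly $m-1$ eigenvalues leave the lower edge together and sit at $z$.

Two checks are available. For $m=2$ we get $z=2-x$, the exact symmetry of a sum of two projections. As $x\to m$ we get $z\to0$, in agreement with the fact that $m$ subspaces sharing a vector lose $m-1$ dimensions of their span.

## 5 Companions for the product

In this section $\mathbf C=\sqrt{\mathbf A}\,\mathbf B\sqrt{\mathbf A}$, where $\mathbf A$ and $\mathbf B$ are independent and admissible, with spectra in a fixed compact subset of $(0,\infty)$.

### 5.1 The multiplicative free convolution

The limiting measure is $\mu_C=\mu_A\boxtimes\mu_B$. Let $t_A(\omega)=\omega g_A(\omega)-1$ and $\bar t_A(\omega)=\omega\bar g_A(\omega)-1$ be the two branches of the T-transform. By Refs. [15, 16], there are analytic self-maps $\omega_A,\omega_B$ of the upper half-plane, tending to infinity with $z$, such that
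$$t_A(\omega_A)=t_B(\omega_B)=t_C(z)=:t,\qquad\omega_A\,\omega_B=z\,\frac{1+t}t.\tag{22}$$
On the gaps of $\mu_C$ in $(0,\infty)$ they are meromorphic, real and increasing, and they avoid the supports. They are finite except at the zeros of $t_C$, where exactly one of them has a pole (App. A.3). The index $k(z)\in\{0,1,2\}$ is defined as before.

The link with sums is the congruence
$$\mathbf C-z=\sqrt{\mathbf A}\,(\mathbf B-z\mathbf A^{-1})\sqrt{\mathbf A}.\tag{23}$$
Let $z>0$ lie in a gap, with $t\notin\{0,-1\}$. We show in App. A.3 that the pair $\mathbf B_1=\mathbf B$, $\mathbf B_2=-z\mathbf A^{-1}$ satisfies Eq. (12) with
$$\omega_1=\omega_B,\qquad\omega_2=-\frac z{\omega_A},\qquad g=\frac{1+t}{\omega_B}=\frac{t\,\omega_A}z,\qquad\omega_1+\omega_2-\frac1g=0.\tag{24}$$

### 5.2 Optimal inverse temperature

Fix $\mathrm c_+<x<w_Aw_B$ and let $\tilde{\mathbf A}=-x\mathbf A^{-1}$. This matrix is admissible. In case (W), the change of variables $y=-x/\omega$ in Eq. (3) gives the limiting potential $V(-x/y)+2\log|y|$, and
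$$\Psi_{\tilde A}(y)=\Psi_A(\omega),\qquad g_{\tilde A}(y)=\frac{\omega\,t_A(\omega)}x,\qquad\bar g_{\tilde A}(y)=\frac{\omega\,\bar t_A(\omega)}x,$$
so (W1) and (W2) are preserved.

By Eq. (23), the event $\lambda_1(\mathbf C)\ge x$ is the event $\lambda_1(\mathbf B+\tilde{\mathbf A})\ge0$. The same congruence for the limiting free operators shows that $0$ lies strictly above the edge of this sum. It also lies strictly below the sum of the walls, $w_B-x/w_A$. So Sec. 4 applies to $\mathbf B+\tilde{\mathbf A}$ at level $0$.

Define $\hat\omega_A(\tau)$ and $\hat\omega_B(\tau)$ by Eq. (7), with $t,\bar t$ in place of $g,\bar g$. Checking the three lines of Eq. (7) in turn gives
$$\bar\omega_B\Big(\frac{1+\tau}{\hat\omega_B(\tau)}\Big)=\hat\omega_B(\tau),\qquad\bar\omega_{\tilde A}\Big(\frac{\tau\,\hat\omega_A(\tau)}x\Big)=-\frac x{\hat\omega_A(\tau)}.$$
Both arguments increase strictly with $\tau>0$. The first runs over all $\theta>0$, and the second over all $\theta$ with $\bar\omega_{\tilde A}(\theta)<0$.

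The equation $\mathcal X(\theta)=0$ reads $\theta\bar\omega_B-1=-\theta\bar\omega_{\tilde A}$. It says that these two parametrizations of $\theta$ use the same $\tau$. Its two solutions thus correspond, in the same order, to the solutions of
$$x=\frac\tau{1+\tau}\,\hat\omega_A(\tau)\,\hat\omega_B(\tau),\qquad\text{through}\qquad\theta=\frac{1+\tau}{\hat\omega_B}=\frac{\tau\,\hat\omega_A}x.\tag{25}$$
By Eq. (22), $t_C(x)$ is a solution. It is the smaller one, because Eq. (12) holds there, which means $\mathcal X'<0$ by Eq. (A1). We call the larger one $\tau^*(x)$. It is the optimal inverse temperature of Ref. [3] for the product.

### 5.3 Expression for the conditioned spectrum

A *companion of $x$* is now a point $z>0$ outside $\operatorname{supp}\mu_C$ with $t_C(z)=\tau^*(x)$ and $k(z)=2$.

**Theorem 2.** *Let $\mathbf A,\mathbf B$ be independent and admissible, with $\beta=1$ or $2$ and with spectra in a fixed compact subset of $(0,\infty)$. Let $\mathbf C=\sqrt{\mathbf A}\,\mathbf B\sqrt{\mathbf A}$ and $\mathrm c_+<x<w_Aw_B$. Let $I\subset(0,\infty)$ be a compact interval disjoint from $\operatorname{supp}\mu_C$, whose endpoints are neither $x$ nor companions of $x$. Conditionally on $\lambda_1(\mathbf C)\ge x$, w.o.p.*
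$$\#\{\text{eigenvalues of }\mathbf C\text{ in }I\}=\mathbb I(x\in I)+\#\{\text{companions of }x\text{ in }I\}.$$

*Proof.* By Proposition 7 we may work under the tilt of $\mathbf B+\tilde{\mathbf A}$, with $\theta$ and $\tau=\tau^*(x)$ related by Eq. (25). Take $z>0$ in a gap, with $z\neq x$, $t\notin\{0,-1,\tau\}$, $\omega_A\ne\hat\omega_A$ and $\omega_B\ne\hat\omega_B$.

We apply Proposition 4 to the data (24). Since $\mathbf B_2=(z/x)\tilde{\mathbf A}$, Eqs. (8) and (25) give
$$\gamma_1=\frac1{\omega_B}+\frac{\tau-t}{\theta\,\omega_B(\omega_B-\hat\omega_B)},\qquad\gamma_2=-\frac{\omega_A}z+\frac{\omega_A^2(\tau-t)}{z\tau(\omega_A-\hat\omega_A)}.$$
Multiplying $\Gamma$ on both sides by $\operatorname{Diag}\big(\frac1t,\frac1{1+t}\big)$ turns it into $\operatorname{Diag}(d_1,d_2)-\mathbf 1\mathbf 1^{\mathsf T}/(t\omega_B)$, where
$$d_1=\frac{\tau-t}{t^2\theta\,\omega_B(\omega_B-\hat\omega_B)},\qquad d_2=\frac{z(\tau-t)}{t^2\tau\,\omega_B^2(\omega_A-\hat\omega_A)}.$$
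By Eqs. (22) and (25),
$$\frac1{d_1}+\frac1{d_2}-t\omega_B=\frac{\theta\,t^2\omega_B^2}z\cdot\frac{z-x}{\tau-t}\ne0.$$
Sec. 3.2 with $N=1$ shows that $\Gamma$ is invertible and that
$$1-n_-(\Gamma)=\mathbb I(t\omega_B<0)+\mathbb I\Big(\frac{z-x}{\tau-t}<0\Big)-\mathbb I(d_1<0)-\mathbb I(d_2<0).$$

A negative value of $\omega_A$ or $\omega_B$ forces $t<0$. The signs are therefore as follows.

1. For $t>\tau$, we have $0<\omega_A<\hat\omega_A$, $0<\omega_B<\hat\omega_B$ and $z<x$. The right-hand side is zero.
2. For $t<\tau$, we have $\mathbb I(t\omega_B<0)=\mathbb I(t<0)-\mathbb I(\omega_B<0)$, then $\mathbb I(d_1<0)=\mathbb I(\omega_B<\hat\omega_B)-\mathbb I(\omega_B<0)$, and $\mathbb I(d_2<0)=\mathbb I(\omega_A<\hat\omega_A)$.

Finally, $n_{\mathbf B_2}(\omega_2)=n_{\mathbf A}(\omega_A)-N\,\mathbb I(\omega_A<0)$, and $\mathbb I(\omega_A<0)+\mathbb I(g<0)=\mathbb I(t<0)$. Eqs. (13) and (23) now give w.o.p.
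$$n_{\mathbf C}(z)=\sum_{Y=A,B}\Big[n_{\mathbf Y}(\omega_Y)-\mathbb I(\omega_Y<\hat\omega_Y)\Big]+\mathbb I(z<x)+\mathbb I(t>\tau)-(N-1)\,\mathbb I(t<0).\tag{26}$$

This is Eq. (17) for $m=2$, with $(t,\tau,\hat\omega)$ in place of $(g,\theta,\bar\omega)$. Lemma 2(a), applied to $\mathbf B$ and $\tilde{\mathbf A}$, gives Eq. (9) with the same replacement. No term of Eq. (26) changes at $t=-1$. The three cases in the proof of Theorem 1 then give the result. ∎

*Example (Two-level matrices):* Let $\mathbf A$ have only the eigenvalues $a_1,a_2$, and $\mathbf B$ only $b_1,b_2$. The two solutions of $t_A=\tau$ have product $a_1a_2(1+\tau)/\tau$, and likewise for $\mathbf B$. A companion must therefore satisfy $xz=a_1a_2b_1b_2$. This agrees with the exact decomposition of such a pair into $2\times2$ blocks.

## 6 Conclusion

We have found all the outliers created by a right large deviation of the top eigenvalue, for:

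1. the sum of any fixed number of admissible matrices;
2. the product of two admissible matrices with positive spectra bounded away from zero.

The pulled eigenvalue leaves alone when at most one of the matrices has a disconnected limiting support. Otherwise it can be accompanied by eigenvalues in the interior gaps, whose positions reveal the inverse temperature of the tilt.

We have not treated sums of rectangular matrices or fixed matrices with outliers. We have also not computed the fluctuations of a companion, or the exact cost of moving it away from the position (1).

## A Properties of the transforms

### A.1 Additive subordination in a gap: proof of Lemma 5

By Cauchy–Schwarz, $0<\operatorname{Im}\omega_j\le\operatorname{Im}(1/g_C)$ on the upper half-plane. By reflection, $\omega_j$ extends analytically, with real values, across any point of a gap where $g_C\ne0$. Since it preserves the upper half-plane, its derivative there is positive. For the same reason it has at most a simple pole at a zero of $g_C$.

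Wherever $\omega_j$ is finite, the identity $g_j=g_C\circ\omega_j^{\langle-1\rangle}$ continues $g_j$ analytically, with real values, near $\omega_j(z)$. By Stieltjes inversion, $\omega_j(z)\notin\operatorname{supp}\mu_j$.

Put $u=1/g_C(z)$. Then $d\omega_j/du=\alpha_j$ and $dz/du=\alpha_C>0$. Differentiating Eq. (14) gives
$$\sum_j(1-\alpha_j)=1-\alpha_C<1.$$
At a pole of $\omega_j$ we have $\omega_j=u+O(1)$. Comparing polar parts in Eq. (14) shows that exactly $m-1$ of the $\omega_j$ have a pole at a zero of $g_C$.

For the converse, invert $1/g_j$ near $\omega_j$ to obtain functions $\omega_j(u)$. Their derivatives are positive, and so is that of $z(u)=\omega_1(u)+\omega_2(u)-u$, by Eq. (12). At points of the upper half-plane near $z$, we thus get a solution of Eq. (14) with both $\omega_j$ in the upper half-plane. Such a solution is unique [16]. Hence $g_C=1/u$ continues analytically across $z$ with real values, which proves the claim. ∎

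### A.2 Monotonic behavior of $\mathcal X$: proof of Lemma 6

To the right of $\operatorname{supp}\mu_j$, the Nevanlinna representation gives
$$\frac1{\alpha_j(\omega)}=\Big(\frac1{g_j}\Big)'(\omega)=1+\int\frac{\nu_j(d\lambda)}{(\omega-\lambda)^2},$$
where $\nu_j\neq0$ is a finite measure on the convex hull of the support. So $\alpha_j$ increases strictly to $1$ there.

Let $\theta_0$ be the first value at which some $\bar\omega_j$, say $\bar\omega_1$, leaves its first branch. For $\theta<\theta_0$,
$$\theta^2\mathcal X'(\theta)=\sum_j\big(1-\alpha_j(\bar\omega_j)\big)-1,\tag{A1}$$
which increases strictly from $-1$. For $\theta\ge\theta_0$, write
$$\mathcal X=\bar\omega_1+\sum_{j\ge2}(\bar\omega_j-1/\theta).$$
The first term is non-decreasing. Each of the others increases strictly: its derivative is $(1-\alpha_j)/\theta^2$ on the first branch, and $\bar\omega_j$ is non-decreasing afterwards.

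So $\mathcal X$ decreases strictly up to some $\theta_*\le\theta_0$ and increases strictly beyond it. Its limit at infinity is $w_C$.

On $(0,\theta_*)$, the function $\mathcal X$ is analytic with $\mathcal X'<0$. By Eq. (14), its inverse agrees with $g_C$ near infinity. It therefore continues $g_C$ analytically, with real values, along $(\inf\mathcal X,\infty)$. This gives $\mathrm c_+\le\inf\mathcal X$.

Conversely, for $y>\mathrm c_+$, Lemma 5 and continuity from infinity show that each $\omega_j(y)$ lies to the right of $\operatorname{supp}\mu_j$. Hence $y=\mathcal X(g_C(y))$. Thus $\mathrm c_+=\inf\mathcal X$ and $\theta_*=g_C(\mathrm c_+)$. ∎

### A.3 Multiplicative subordination in a gap

Cauchy–Schwarz gives $0<\operatorname{Im}\omega_A\le\mathrm a_+\operatorname{Im}(1/t_C)$, and likewise for $\omega_B$. The first two paragraphs of App. A.1 thus apply with $t$ in place of $g$.

At a zero of $t_C$, the product $\omega_A\omega_B$ has a simple pole. Neither factor vanishes there, because $t_A(0)=t_B(0)=-1$. So exactly one factor has a pole.

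The equalities in Eqs. (12) and (24) follow from Eq. (22) and from
$$\int\frac{\mu_A(d\lambda)}{-z/\omega_A+z/\lambda}=\frac{\omega_A\,t_A(\omega_A)}z.$$
For the inequality, put $T=t(1+t)$, $s_A=-\omega_At_A'(\omega_A)$, $s_B=-\omega_Bt_B'(\omega_B)$ and $s_C=-zt_C'(z)>0$. A direct computation gives
$$\frac1{\alpha_1}-1=\frac{s_B-T}{(1+t)^2},\qquad\frac1{\alpha_2}-1=\frac{s_A-T}{t^2}.$$
The inequality in Eq. (12) is therefore equivalent to $(s_A-T)(s_B-T)<T^2$.

The logarithmic derivative of Eq. (22) with respect to $t$ gives $1/s_A+1/s_B=1/s_C+1/T$. Hence
$$(s_A-T)(s_B-T)-T^2=-\frac{T\,s_As_B}{s_C}.$$
This is negative, because $s_As_B$ has the sign of $\omega_A\omega_B$, which is that of $T$. ∎

## B The pulled and the tilted ensembles

### B.1 Proof of Lemma 1

Label the particles without ordering them. Given all but one, the last has density proportional to $e^{-\beta N\phi_N(y)}$, where
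$$\phi_N(y)=\tfrac12V_N(y)-\tfrac1N\sum_i\log|y-\lambda_i|.$$
Let $\phi(y)=\frac12V(y)-\int\log|y-\lambda|\,\mu_A(d\lambda)$. Outside an event of probability $e^{-c(\delta)N^2}$, the empirical measure of the given particles is within $\delta$ of $\mu_A$. Below, $o(1)$ denotes an error that vanishes as $N\to\infty$ and then $\delta\to0$.

Truncating the logarithm from below and using Dini's theorem gives $\phi_N\ge\phi-o(1)$ uniformly. In the other direction, the averages of $\phi_N$ and $\phi$ over a fixed interval differ by $o(1)$, because the logarithmic potential of a uniform measure is continuous.

Applying Jensen's inequality on short intervals, we obtain two bounds. The conditional probability of a closed set $E$ is at most $\exp[-\beta N(\inf_E\Psi_A-o(1))]$. That of an open interval $E$ is at least $\exp[-\beta N(\inf_E\Psi_A+o(1))]$.

The upper bound, used for one or two particles with a union bound, gives the upper bound for $\lambda_1$ and Eq. (5). In particular, with probability tending to one, all the given particles are close to the support. The lower bound for $\lambda_1$ follows. ∎

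### B.2 Proof of Lemma 2

(a) There is nothing to prove in case (F). In case (W), the tilt multiplies the law of the eigenvalues by $\mathcal Z_{\mathbf A}(\theta)/\mathbb E\mathcal Z_{\mathbf A}(\theta)=e^{O(N)}$, so $\mu_{\mathbf A}\to\mu_A$ w.o.p.

By Eq. (6), Lemma 1 and Varadhan's lemma, the rate function of $\lambda_1$ becomes $\Psi_A(y)-\frac12J_{\mu_A}(y,\theta)$, up to a constant. Its derivative is
$$\tfrac12\big[\bar g_A(y)-\max(\theta,g_A(y))\big].$$
By (W2), it has a unique minimizer $\rho$ on $[\mathrm a_+,w_A]$, equal to $\mathrm a_+$ on the first branch and to $\bar\omega_A$ otherwise. By Eq. (5), a second eigenvalue in a closed set $E'$ disjoint from the support costs a further $\inf_{E'}\Psi_A>0$.

(b) In all cases, the minimum in Eq. (6) at this $\rho$ is attained at $y=\bar\omega_A$. Let $f$ be $L$-Lipschitz on $\mathbb R$, and put
$$\ell(f)=f(\bar\omega_A)-\frac1\theta\int\frac{f(\bar\omega_A)-f(\lambda)}{\bar\omega_A-\lambda}\,\mu_A(d\lambda).$$
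For $|s|\le1/(2L)$, the map $h(\lambda)=\lambda+sf(\lambda)$ is increasing. Testing Eq. (6) at $y=h(\bar\omega_A)$, and using $-\log(1+u)\le-u+u^2$ for $|u|\le\frac12$, we get
$$J_{h_*\mu_A}(h(\rho),\theta)\le J_{\mu_A}(\rho,\theta)+s\theta\,\ell(f)+L^2s^2.$$
On the other hand,
$$\mathbb E_\theta\big[e^{\beta N\theta s\,f(\mathbf A)_{11}/2}\,\big|\,\mathbf D\big]=\mathcal Z_{h(\mathbf D)}(\theta)/\mathcal Z_{\mathbf D}(\theta).$$
Given $\varepsilon>0$, choose $s$ of either sign with $L^2|s|<\theta\varepsilon/2$, and then restrict $\mathbf D$ to a small enough neighborhood in (a). Markov's inequality gives $|f(\mathbf A)_{11}-\ell(f)|\le\varepsilon$ w.o.p. Choosing $f(\lambda)=1/(\omega-\lambda)$ outside a small neighborhood of $\omega$ gives Eq. (8).

Finally, the choice $f(\lambda)=\lambda$ gives $\mathbb E_\theta A_{11}\to\bar\omega_A-1/\theta$. This expectation is bounded, and it is the derivative in $\theta$ of $\frac2{\beta N}\log\mathbb E\mathcal Z_{\mathbf A}(\theta)$. Dominated convergence gives the last claim. ∎

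## C Rigidity of the inertia: proof of Lemma 3

Let $L$ bound the norms of the $\mathbf Y_j$, and put $L'=2L+2$. Choose $v_j>\sigma_j^2$ such that the numbers $\pi_j=v_j/(1+v_j)$ satisfy $\sum_j\pi_j<1$.

### C.1 A bound for free operators

We claim that there is $c>0$ with the following property. If $y_1,\dots,y_m$ are free, self-adjoint and centered, with norms at most $L'$ and variances at most $v_j$, then $h=K\otimes1+\operatorname{Diag}(y_j)$ has no spectrum in $(-c,c)$.

Realize the $y_j$ on the free product Hilbert space, and let $p_j$ project on the reduced tensors whose first letter is $j$. The $p_j$ are mutually orthogonal, $(1-p_j)y_j(1-p_j)=0$, and $\|y_j(1-p_j)\|^2\le v_j$. Hence, for any $\kappa_j>0$,
$$\pm y_j\le D_j:=\kappa_j(1-p_j)+T_j\,p_j,\qquad T_j=L'+v_j/\kappa_j.$$
Thus $h^-\le h\le h^+$, where $h^\pm=K\otimes1\pm\operatorname{Diag}(D_j)$. On the vacuum and on the range of each $p_j$, the operators $h^\pm$ act as scalar $m\times m$ matrices.

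Take $\kappa_j=\varepsilon\pi_j$. We check that for small $\varepsilon$ all these scalar matrices have the inertia of $K$. This is clear on the vacuum. On the range of $p_j$, the matrix is $K_\varepsilon\pm T_je_je_j^{\mathsf T}$, where
$$K_\varepsilon=K\pm\sum_{i\ne j}\kappa_ie_ie_i^{\mathsf T}.$$
The rank-one term preserves the inertia if $1\pm T_j(K_\varepsilon^{-1})_{jj}>0$. Since $K^{-1}=I_m-\mathbf 1\mathbf 1^{\mathsf T}$, we have $(K_\varepsilon^{-1})_{jj}=\mp\varepsilon\sum_{i\ne j}\pi_i+O(\varepsilon^2)$. Using $v_j/\pi_j=1/(1-\pi_j)$, we obtain
$$1\pm T_j(K_\varepsilon^{-1})_{jj}=1-\frac{\sum_{i\ne j}\pi_i}{1-\pi_j}+O(\varepsilon)>0.$$

Fix such an $\varepsilon$, and let $c$ be the smallest modulus of an eigenvalue of these scalar matrices. In each block, the positive subspace of $h^-$ has dimension $m-1$ and the negative subspace of $h^+$ has dimension $1$. They meet only at $0$, because $h^-\le h^+$.

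Every vector can therefore be written $\xi=\xi_++\xi_-$, with $\pm\langle\xi_\pm,h\xi_\pm\rangle\ge c\|\xi_\pm\|^2$. Then
$$\operatorname{Re}\langle\xi_+-\xi_-,h\xi\rangle\ge c\big(\|\xi_+\|^2+\|\xi_-\|^2\big)\ge c\,\|\xi_+-\xi_-\|\,\|\xi\|.$$
So $\|h\xi\|\ge c\|\xi\|$, which proves the claim.

### C.2 Comparison with Gaussian matrices

Since $\mathbf Y_j$ is invariant, it can be coupled with a GOE or GUE matrix $\mathbf W_j$ that has the same ordered eigenvectors, independently for each $j$. We normalize $\mathbf W_j$ so that its limiting law is the semicircle on $[-2,2]$, with distribution function $\Phi$.

Let $q_j$ be the non-decreasing map that transports the semicircle to the limiting law of $\mathbf Y_j$, extended by $q_j(s)=\pm L$ for $\pm s\ge2$. For $0<\eta<1$, define the Lipschitz functions
$$f_j^\pm(s)=\pm\eta+\int_1^2q_j(s\pm\eta u)\,du.$$
Then, w.o.p.,
$$f_j^-(\mathbf W_j)\le\mathbf Y_j\le f_j^+(\mathbf W_j).\tag{C1}$$

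To see this, let $s$ and $y$ be the $i$-th smallest eigenvalues of $\mathbf W_j$ and $\mathbf Y_j$. For the upper bound it is enough to show $y\le q_j(s+\eta)+\eta$, which is trivial if $s+\eta\ge2$. Otherwise, w.o.p. $s\ge-2-\eta/2$, so $\Phi(s+\eta)\ge\Phi(s)+\delta$ for some $\delta=\delta(\eta)>0$.

The convergence of the two empirical measures gives two more facts, w.o.p. and for all $i$ at once. First, $\Phi(s)\ge i/N-\delta/2$. Second, a fraction at least $\Phi(s+\eta)-\delta/2$ of the eigenvalues of $\mathbf Y_j$ is at most $q_j(s+\eta)+\eta$. This fraction is at least $i/N$, as required. The lower bound is symmetric.

### C.3 End of the proof

Let $\mathsf s_1,\dots,\mathsf s_m$ be free semicircular elements. As $\eta\to0$, we have $f_j^\pm\to q_j$ boundedly and almost everywhere. Fix $\eta$ so small that each $f_j^\pm(\mathsf s_j)$ has variance less than $v_j$ and mean of modulus less than $c/4$. By App. C.1, for $0\le r\le1$ the operator $K\otimes1+r\operatorname{Diag}(f_j^\pm(\mathsf s_j))$ has no spectrum in $(-3c/4,3c/4)$.

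We now use strong convergence, proved in Ref. [18] for the GUE and in Ref. [19] for the GOE: the norm of every polynomial in the $\mathbf W_j$ converges almost surely to that of the same polynomial in the $\mathsf s_j$. This extends to matrix coefficients [20], and by approximation to continuous functions. It implies that the spectrum of
$$\mathbf H_r^\pm=K\otimes\mathbf I_N+r\operatorname{Diag}(f_j^\pm(\mathbf W_j))$$
eventually lies in any neighborhood of the limiting spectrum.

Using a finite net of values of $r$, we find that with probability tending to one, no $\mathbf H_r^\pm$ has an eigenvalue in $[-c/2,c/2]$. By continuity in $r$, the matrices $\mathbf H_1^\pm$ then have $N$ eigenvalues below $-c/2$ and $(m-1)N$ above $c/2$.

Each ordered eigenvalue of $\mathbf H_1^\pm$ is a Lipschitz function of $(\mathbf W_j)$ in the Hilbert–Schmidt norm, with a constant independent of $N$. By Gaussian concentration around the median, $\mathbf H_1^\pm$ have w.o.p. $N$ negative and $(m-1)N$ positive eigenvalues. By Eq. (C1), the matrix $K\otimes\mathbf I_N+\operatorname{Diag}(\mathbf Y_j)$ lies w.o.p. between $\mathbf H_1^-$ and $\mathbf H_1^+$, so it has the same inertia. ∎
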